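# A Short Proof of the Stability of Sparsity-based Multi-snapshot Spectral Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the recovery of clustered point sources by $l_0$-minimization from several snapshots of noisy band-limited Fourier data. Liu, Yu, Sabet, Pelkmans and Ammari estimated the resolution and stability of this recovery through a non-linear approximation theory in Vandermonde space. We give a self-contained proof of their main theorem, with smaller constants, in about one page. We test the data against a product of sines vanishing at the recovered points. Lagrange's formula then shows that the polynomial with these points as zeros changes sign near every source, which gives the source number, the matching and the error bound together. In higher dimensions, the pigeonhole principle replaces the second step and gives constants independent of the dimension.

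## 1. Introduction

In this paper, we consider the task of locating $n$ point sources from several snapshots of their Fourier transform, each known up to a noise level $\sigma$ and a cut-off frequency $\Omega$. The snapshots share the source locations, while the amplitudes vary and are unknown. This model is used in direction-of-arrival estimation and in imaging under changing illumination. Liu, Yu, Sabet, Pelkmans and Ammari [1] showed that, for incoherent amplitudes, the sparsest set of locations compatible with the data resolves separations of order $\sigma^{1/n}/\Omega$. With one snapshot, the order is $\sigma^{1/(2n-1)}/\Omega$ [2]. Our aim is a short and elementary proof of the theorem of [1].

### 1.1. Our contribution and related work

The main theorem of [1] (Theorem 2.1 there) concerns sources $y_1,\dots,y_n$ with minimum separation $d_{\min}$ in an interval of length $\frac{c_0n\pi}{2\Omega}$, where $c_0\geqslant1$. Let $\varepsilon$ be the noise-to-signal ratio defined in (2.3) below. The theorem states that if $\varepsilon\leqslant 1$ and

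$$
d_{\min}\geqslant \frac{2.4\,c_0e\pi}{\Omega}\,\varepsilon^{1/n}, \tag{1.1}
$$

then every sparsest solution has exactly $n$ points, which can be ordered so that

$$
|\widehat y_j-y_j|<\frac{d_{\min}}2,\qquad |\widehat y_j-y_j|<\frac{\sqrt\pi\,n^2c_0^ne^n}{\Omega}\,\mathrm{SRF}^{n-1}\varepsilon,\qquad \mathrm{SRF}:=\frac{\pi}{\Omega d_{\min}}. \tag{1.2}
$$

Our first result, Theorem 2.1, proves this with $2$ in place of $2.4$ and $\pi n$ in place of $\sqrt\pi n^2$. Our second result, Theorem 3.1, strengthens the multi-dimensional theorem of [1]. The lower bound and the on-grid variant in [1] are separate statements, which we do not treat.

The proof in [1] handles the source number and the source locations in two separate theorems. It imports three results of Liu and Zhang [2], two of which rely in turn on [3]:

- a bound on the distance from a Vandermonde vector to the span of others, obtained from Gram determinants and Gaussian elimination;
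- a min–max bound for products of distances, obtained by showing that a minimizer interlaces the sources;
- a matching lemma, which excludes stray points, then excludes two points near one source, and then estimates the errors.

The resulting constants are controlled by Stirling estimates split by parity, with cases up to $n=14$ checked separately. The multi-dimensional theorem takes two more inductions on the dimension, based on the projection lemmas of [4].

Like [1], we pass through a bound on the products $\prod_l|y_j-\widehat y_l|$, but we use none of the results just listed. We obtain that bound from one explicit test function. We then keep the *sign* of the polynomial $\prod_l(x-\widehat y_l)$, where the arguments above use only its modulus. A sign change near each source produces $n$ distinct zeros with the required accuracy, so number detection and matching need no arguments of their own. The constants follow from $n^n\leqslant e^nn!$ and $2n\leqslant 2^n$.

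Both of our tools have classical origins. Annihilating the nodes of an exponential sum goes back to Prony [5]. The closest use of this idea is by Liu and Ammari [6], who shortened the single-snapshot theory through location-amplitude identities derived from inverse Vandermonde matrices. Our Lemma 4.1 is a multi-snapshot analogue of their Corollary 2.2. In several dimensions, products of plane-wave factors adapted to the nodes are used by Kunis and Nagel [7] and by Li [8] to bound singular values.

The coefficients in our formula (4.3) are the Weierstrass corrections, which Smith [9], Braess and Hadeler [10] and Carstensen [11] used to enclose the zeros of polynomials. Lemma 4.2 is a real-variable version of such an enclosure, combined with a standard factorial estimate that also appears in [2]. Katz, Diab and Batenkov [12] make a related use of Rouché's theorem in their analysis of Prony's method. Our contribution is to show that these two tools suffice for the theorem of [1].

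Among recent works, Huang and Liu [13] give a concise analysis of multi-snapshot ESPRIT with the same power of $\mathrm{SRF}$. It concerns the output of that algorithm, and uses a Vandermonde singular value bound and matrix perturbation theory. Huang, Li and Liu [14] obtain a separation condition linear in $n$ for single-snapshot number detection in $\mathbb R^d$, also through singular values.

### 1.2. Organization of the paper

Sections 2 and 3 state the results in one and several dimensions. Section 4 contains the two lemmas on which they rest. Theorem 2.1 is deduced in Section 5 and Theorem 3.1 in Section 6.

## 2. One-dimensional case

### 2.1. Problem setting

We use the model of [1]. Fix $n\geqslant2$, $c_0\geqslant1$ and $\Omega,\sigma>0$. Let $y_1,\dots,y_n$ be distinct points of an interval $\mathcal O$ of length

$$
L:=\frac{c_0n\pi}{2\Omega}.
$$

For $t=1,\dots,T$, put $\mu_t=\sum_{j=1}^na_{j,t}\delta_{y_j}$ with $a_{j,t}\in\mathbb C$. Writing $\mathcal F[\mu](\omega)=\int e^{ix\omega}\,d\mu(x)$, we observe

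$$
\mathbf Y_t(\omega)=\mathcal F[\mu_t](\omega)+\mathbf W_t(\omega),\qquad |\mathbf W_t(\omega)|<\sigma,\qquad |\omega|\leqslant\Omega. \tag{2.1}
$$

We call points $\widehat y_1,\dots,\widehat y_k\in\mathcal O$ *admissible* if there are measures $\widehat\mu_t=\sum_{l=1}^k\widehat a_{l,t}\delta_{\widehat y_l}$ such that $|\mathcal F[\widehat\mu_t](\omega)-\mathbf Y_t(\omega)|<\sigma$ for all $t$ and all $|\omega|\leqslant\Omega$. The $l_0$-minimization problem is

$$
\text{minimize }\ \#\{\widehat y_1,\dots,\widehat y_k\}\ \text{ over all admissible }\ \widehat y_1,\dots,\widehat y_k\in\mathcal O. \tag{2.2}
$$

### 2.2. Main results

Let $\mathbf A=(a_{j,t})\in\mathbb C^{n\times T}$ be the amplitude matrix. Define

$$
\sigma_{\infty,\min}(\mathbf A^\top):=\min_{v\in\mathbb C^n,\ \|v\|_\infty\geqslant1}\|\mathbf A^\top v\|_\infty,\qquad \varepsilon:=\frac{\sigma}{\sigma_{\infty,\min}(\mathbf A^\top)}, \tag{2.3}
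$$

where the denominator is assumed to be positive.

**Theorem 2.1.** *In the setting above, suppose that*

$$
d_{\min}:=\min_{p\neq j}|y_p-y_j|\geqslant\frac{2c_0e\pi}{\Omega}\,\varepsilon^{1/n}. \tag{2.4}
$$

*Then every solution of (2.2) has exactly $n$ points, and they can be ordered so that*

$$
|\widehat y_j-y_j|<\frac{\pi n\,c_0^ne^n}{\Omega}\,\mathrm{SRF}^{n-1}\varepsilon\leqslant\frac{d_{\min}}2,\qquad 1\leqslant j\leqslant n, \tag{2.5}
$$

*where $\mathrm{SRF}=\frac{\pi}{\Omega d_{\min}}$.*

**Remark.** This contains [1, Theorem 2.1]. Condition (1.1) implies (2.4), and (2.5) implies both bounds in (1.2) because $\pi n\leqslant\sqrt\pi n^2$ for $n\geqslant2$. The assumption $\varepsilon\leqslant1$ is not needed.

## 3. Multi-dimensional case

### 3.1. Problem setting

Now let the sources lie in a set $\mathcal O\subset\mathbb R^d$ of diameter at most $L$. This includes the ball of radius $\frac{c_0n\pi}{4\Omega}$ considered in [1]. We keep all the definitions of Section 2, reading $|\cdot|$ as the Euclidean norm and $x\omega$ as the inner product $x\cdot\omega$.

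### 3.2. Main results in multi-dimensions

**Theorem 3.1.** *In any dimension $d$, suppose that*

$$
d_{\min}\geqslant\frac{c_0n\pi}{\Omega}\,(2\varepsilon)^{1/n}. \tag{3.1}
$$

*Then every solution of (2.2) has exactly $n$ points, and they can be ordered so that*

$$
|\widehat y_j-y_j|<\frac{d_{\min}}2,\qquad |\widehat y_j-y_j|<\frac{\pi(c_0n)^n}{\Omega}\,\mathrm{SRF}^{n-1}\varepsilon,\qquad 1\leqslant j\leqslant n. \tag{3.2}
$$

**Remark.** Put

$$
K=4^{d-1}\Big(\frac{(n+1)(n+2)}2\Big)^{\sum_{m=1}^{d-1}1/m}.
$$

The multi-dimensional result [1, Theorem 3.1] assumes $d_{\min}\geqslant 2.4\,c_0e\pi K\varepsilon^{1/n}/\Omega$ and has the error constant $\sqrt\pi n^2(c_0eK)^n$. (Its error bound is printed with $\mathbf A$ in place of $\mathbf A^\top$. We use the form proved in [1, Theorem 6.4].) For $d=1$, that result follows from our Theorem 2.1. For $d\geqslant2$, we have $K>n$, so it follows from our Theorem 3.1. Condition (3.1) does not depend on $d$, but it does not settle the conjecture in [1] that the dependence of the prefactor on $n$ can be removed.

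## 4. Products of sines and sign changes

### 4.1. Notation and preliminaries

The true locations are admissible, so a solution of (2.2) has $k\leqslant n$ points. We *complete* it to an admissible list $\widehat y_1,\dots,\widehat y_n$ by appending $n-k$ copies of one point, with zero amplitudes. We use $\widehat y_1$ if $k\geqslant1$, and any point of $\mathcal O$ if $k=0$. Since $n\geqslant2$, the completed list has a repeated entry whenever $k<n$.

### 4.2. Two lemmas

The first lemma holds in every dimension.

**Lemma 4.1.** *If $\widehat y_1,\dots,\widehat y_n\in\mathcal O$ are admissible, with repetitions allowed, then*

$$
\prod_{l=1}^n|y_j-\widehat y_l|<2L^n\varepsilon,\qquad 1\leqslant j\leqslant n. \tag{4.1}
$$

*Proof.* Fix $j$. Choose unit vectors $u_l$ (signs, when $d=1$) with $u_l\cdot(y_j-\widehat y_l)=|y_j-\widehat y_l|$, and set

$$
P(x)=\prod_{l=1}^n\sin\Big(\frac{\pi}{2L}\,u_l\cdot(x-\widehat y_l)\Big).
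$$

By Euler's formula, $P(x)=\sum_{s=1}^{2^n}b_se^{ix\cdot\omega_s}$ with $|b_s|=2^{-n}$ and $|\omega_s|\leqslant\frac{n\pi}{2L}\leqslant\Omega$. At these frequencies, both $\mathcal F[\mu_t]$ and $\mathcal F[\widehat\mu_t]$ differ from $\mathbf Y_t$ by less than $\sigma$. Since $P$ vanishes at every $\widehat y_l$, for each $t$ we have

$$
\Big|\sum_{p=1}^na_{p,t}P(y_p)\Big|=\Big|\int P\,d(\mu_t-\widehat\mu_t)\Big|=\Big|\sum_{s=1}^{2^n}b_s\,\mathcal F[\mu_t-\widehat\mu_t](\omega_s)\Big|<2\sigma.
$$

Thus $v=(P(y_1),\dots,P(y_n))^\top$ satisfies $\|\mathbf A^\top v\|_\infty<2\sigma$, and (2.3) gives $\|v\|_\infty<2\varepsilon$ by homogeneity. Finally, $|y_j-\widehat y_l|\leqslant L$ and $\sin(\pi r/2)\geqslant r$ for $0\leqslant r\leqslant1$, so

$$
\prod_{l=1}^n\frac{|y_j-\widehat y_l|}{L}\leqslant P(y_j)<2\varepsilon.\qquad\square
$$

The second lemma locates the zeros of a monic polynomial that is small at separated points.

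**Lemma 4.2.** *Let $y_1<\dots<y_n$ be real numbers with gaps at least $\Delta$, and let $0<\rho\leqslant\Delta/2$. Let $Q$ be a real monic polynomial of degree $n$ such that*

$$
|Q(y_j)|<(n-1)!\,\Big(\frac\Delta2\Big)^{n-1}\rho,\qquad 1\leqslant j\leqslant n. \tag{4.2}
$$

*Then $Q$ has a zero in each of the $n$ disjoint intervals $(y_j-\rho,\,y_j+\rho)$.*

*Proof.* Let $V(x)=\prod_{p=1}^n(x-y_p)$. Since $Q-V$ has degree less than $n$, Lagrange's interpolation formula gives

$$
\frac{Q(x)}{V(x)}=1+\sum_{p=1}^n\frac{w_p}{x-y_p},\qquad w_p=\frac{Q(y_p)}{V'(y_p)}. \tag{4.3}
$$

From $|y_p-y_q|\geqslant|p-q|\Delta$ we get $|V'(y_p)|\geqslant(p-1)!\,(n-p)!\,\Delta^{n-1}$. Hence, by (4.2),

$$
\sum_{p=1}^n|w_p|<\frac{\rho}{2^{n-1}}\sum_{p=1}^n\binom{n-1}{p-1}=\rho.
$$

The two points $x=y_j\pm\rho$ are at distance at least $\rho$ from every $y_p$, so (4.3) is positive at both. The polynomial $V$ has opposite signs at these points, since its only zero between them is the simple zero $y_j$. Therefore $Q$ also has opposite signs there, and it vanishes in between. $\square$

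## 5. Proof of Theorem 2.1

Label the sources in increasing order. Complete a solution of (2.2) to a list $\widehat y_1,\dots,\widehat y_n$, and put

$$
Q(x)=\prod_{l=1}^n(x-\widehat y_l),\qquad \rho=n\Big(\frac{c_0e\pi}{\Omega}\Big)^n\frac{\varepsilon}{d_{\min}^{\,n-1}}.
$$

The number $\rho$ is the middle term of (2.5). By (2.4), we have $\rho\leqslant n2^{-n}d_{\min}\leqslant d_{\min}/2$. Lemma 4.1 and the inequality $n^n\leqslant e^nn!$ give, for every $j$,

$$
|Q(y_j)|<2\Big(\frac{c_0n\pi}{2\Omega}\Big)^n\varepsilon\leqslant2\,n!\,\Big(\frac{c_0e\pi}{2\Omega}\Big)^n\varepsilon=(n-1)!\,\Big(\frac{d_{\min}}2\Big)^{n-1}\rho.
$$

By Lemma 4.2 with $\Delta=d_{\min}$, each of the $n$ disjoint intervals $(y_j-\rho,y_j+\rho)$ contains an entry of the list. The entries are therefore distinct, so the solution has exactly $n$ points. Numbering them by their intervals gives (2.5). $\square$

## 6. Proof of Theorem 3.1

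Complete a solution of (2.2) to a list $\widehat y_1,\dots,\widehat y_n$. Condition (3.1) says that $2L^n\varepsilon\leqslant(d_{\min}/2)^n$. So for each $j$, some factor in (4.1) is smaller than $d_{\min}/2$.

Each of the $n$ disjoint balls $B_j=\{x:|x-y_j|<d_{\min}/2\}$ thus contains an entry of the list, and hence exactly one. The solution therefore has $n$ points, which we number so that $\widehat y_j\in B_j$. In (4.1), the $n-1$ factors with $l\neq j$ are then at least $d_{\min}/2$, so

$$
|\widehat y_j-y_j|<2L^n\varepsilon\,\Big(\frac2{d_{\min}}\Big)^{n-1}=\frac{\pi(c_0n)^n}{\Omega}\,\mathrm{SRF}^{n-1}\varepsilon.\qquad\square
$$

## References

[1] P. Liu, S. Yu, O. Sabet, L. Pelkmans and H. Ammari. Mathematical foundation of sparsity-based multi-snapshot spectral estimation. arXiv:2202.11189. Theorem numbers refer to the revised version bearing this title.

[2] P. Liu and H. Zhang. A theory of computational resolution limit for line spectral estimation. *IEEE Trans. Inform. Theory* 67 (2021). arXiv:2003.02917.

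[3] P. Liu and H. Zhang. A mathematical theory of computational resolution limit in one dimension. arXiv:1912.05430.

[4] P. Liu and H. Zhang. Mathematical theory of computational resolution limit in multi-dimensions. arXiv:2103.11632.

[5] R. de Prony. Essai expérimental et analytique. *J. École Polytechnique* 1 (1795), 24–76.

[6] P. Liu and H. Ammari. A mathematical theory of super-resolution and two-point resolution. *Forum Math. Sigma* 12 (2024), e83. arXiv:2211.15208.

[7] S. Kunis and D. Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. arXiv:1907.07119.

[8] W. Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313.

[9] B. T. Smith. Error bounds for zeros of a polynomial based upon Gerschgorin's theorems. *J. ACM* 17 (1970), 661–674.

[10] D. Braess and K. P. Hadeler. Simultaneous inclusion of the zeros of a polynomial. *Numer. Math.* 21 (1973), 161–165.

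[11] C. Carstensen. Inclusion of the roots of a polynomial based on Gerschgorin's theorem. *Numer. Math.* 59 (1991), 349–360.

[12] R. Katz, N. Diab and D. Batenkov. On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents. *Appl. Comput. Harmon. Anal.* 73 (2024), 101687.

[13] W. Huang and P. Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633.

[14] W. Huang, K. Li and P. Liu. Generalized Hankel/Toeplitz matrix for array signal processing. arXiv:2609.03325.
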